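# Learning Prices and Deadlines from Sales Alone: Worst-Case Regret Exponent 5/7 with Known Holding Costs and Offer-Reactive Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who posts time-limited offers may record only those that sell, so that a rejection looks the same as an expiry. We quantify the resulting loss in the contextual price–deadline model of Bekci (2026), where recording rejections gives regret $\tilde O(T^{2/3})$. The model has linear valuations, unknown Lipschitz demand, and a parametric response probability. We take expected holding costs to be known. For every $\eta>0$, there are fixed dimensions in which every sales-only policy has worst-case regret at least $T^{5/7-\eta}$ if contexts may react to past offers, and at least $T^{19/27-\eta}$ if contexts are i.i.d. The hard instances depend on $T$, but they satisfy all regularity conditions of the original model with constants that do not. We also give a policy with regret $\tilde O(T^{5/7})$ whenever contexts depend on the seller's history only through posted offers. Its running time is exponential in the dimensions. For such contexts, the supremum of the minimax exponent over fixed dimensions is therefore exactly $5/7$.

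## 1. Introduction

A customer who dislikes a quote rarely says so. She closes the page, and the quote lapses. The seller's log then shows the same entry as for a customer who ran out of time.

Bekci (2026) studies a seller who can distinguish these two customers. In that model, the probability of a sale is the product of latent demand and the probability of a timely response. The COPDE algorithm estimates the second factor from recorded responses, divides it out, and attains regret $\tilde O(T^{2/3})$. The paper recommends recording unsuccessful offers, and its Proposition 1 shows that sales alone may leave holding costs unidentified.

Suppose, however, that holding costs are known. Sales then determine profit, and the response probability has only finitely many parameters. One might expect the $T^{2/3}$ guarantee to extend to a seller who observes nothing else. We show that it does not.

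Customers with higher valuations may also be slower to respond, and the two effects can cancel in the sales data. The valuation parameter is then visible only through small irregularities of the demand curve. The seller needs the parameter to locate these irregularities, and needs the irregularities to learn the parameter.

**Main Contributions.** Both results assume known expected holding costs.

1. *Lower bounds above $T^{2/3}$.* In sufficiently large fixed dimension, worst-case sales-only regret is at least $T^{5/7-\eta}$ for contexts that react to posted offers. It is at least $T^{19/27-\eta}$ for i.i.d. contexts. The instances use one deadline and the exponential timing link, and the guarantee for COPDE applies to them once rejections are recorded.
2. *A matching exponent for offer-reactive contexts.* We give a sales-only policy with regret $\tilde O(T^{5/7})$ in every fixed dimension. It discards wrong parameters by a second-moment test that needs much less data than estimating their errors would.

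**Table 1.** Minimax regret exponents under Assumptions 1 and 2, taking the supremum over fixed dimensions.

| Feedback | Contexts | Exponent | Source |
|---|---|---|---|
| Sales and rejections | i.i.d. or offer-reactive | $2/3$ | Bekci (2026) |
| Sales only | offer-reactive | $5/7$ | Theorems 1 and 2(a) |
| Sales only | i.i.d. | in $[19/27,\,5/7]$ | Theorems 1 and 2(b) |

Section 2 discusses earlier work, and Section 3 gives the model. Sections 4 and 5 present the algorithm and the bounds. Sections 6 and 7 discuss implications and open cases. The appendix contains complete proofs.

## 2. Literature Review

*Contextual pricing.* The $T^{2/3}$ barrier for unknown demand is due to Kleinberg and Leighton (2003), whose device of perturbing a flat revenue curve we use. For linear valuations with unknown noise, Xu and Wang (2022) obtain $\tilde O(T^{3/4})$ by discretizing policies. Tullii et al. (2024) obtain $\tilde O(T^{2/3})$ for Lipschitz demand. Xu and Wang (2026) remove the Lipschitz condition for well-conditioned stochastic contexts, and Gong et al. (2026) treat Hölder demand. The last three papers estimate the valuation parameter from uniformly random prices. An unknown response probability confounds that estimate.

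*Unobserved rejections.* Talluri and van Ryzin (2004) estimate demand when nonpurchases cannot be separated from nonarrivals. Chapelle (2014) and Vernade et al. (2017) study conversions whose absence is never announced. Our closest antecedent is Bekci (2026). Its lower bound has known timing and exponent $2/3$, and its identification example works through holding costs. Our obstruction concerns revenue alone.

*Index models and testing.* Dey et al. (2026) obtain $\tilde O(T^{2/3})$ for nonmonotone single-index bandits when a first-moment signal identifies the index. Our instances have no such signal. Tirinzoni et al. (2023) prove lower bounds for choosing among linear representations.

Our construction adapts the convexity idea of Behrend (1946) and the random-sign alternatives used in goodness-of-fit lower bounds (Paninski 2008). Our algorithm borrows layering from Auer (2002) and halving from Littlestone (1988). Foster et al. (2019) use quadratic statistics to detect misspecification for bandit model selection. The nested price lists, the cancellation through timing, and the rank-weighted test are developed here.

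## 3. Model Formulation

*Offers and profit.* In round $t\le T$, the seller sees $x_t\in\mathbb R^d$. It posts a price $p_t$ from an interval $\mathcal P\subseteq[0,1]$ and a deadline $\mu_t$ from a finite set $\mathcal M$ of positive integers with maximum $\bar\mu$. Write $o=(x,p,\mu)$.

The customer's valuation is $x_t^\top\theta+\xi_t$, and $D$ is the survival function of $\xi_t$. Let $y_t$ indicate that the valuation is at least $p_t$. Let $w_t$ indicate a response by the deadline, which has probability
$$\Psi(o)=g_\mu\big(h(o)^\top\psi\big).$$
The links $g_\mu$ and features $h(o)\in\mathbb R^{d'}$ are known, whereas $(\theta,D,\psi)$ is unknown. The sale indicator $B_t=w_ty_t$ has mean
$$F(o)=D(p-x^\top\theta)\Psi(o).$$
Expected profit is $pF(o)-\bar h\,C(o)$, where $C(o)=c_\mu(h(o)^\top\psi)$ is the expected open time and $\bar h$ is a known cost rate. Regret is the total shortfall in expected profit relative to the best offer for each realized context.

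We retain the conditions of Bekci (2026, Assumption 1).

**Assumption 1.**

1. The norms of $x,\theta,\psi$ and $h(o)$ are bounded, and valuations lie in $\mathcal P$.
2. Valuation shocks are i.i.d. with mean zero. Given the current context and offer, the valuation and timing shocks are independent of each other and of the past.
3. The function $D$ is Lipschitz, and $h$ is Lipschitz in $p$. On the bounded index range, $g_\mu$ and $c_\mu$ have bounded derivatives, and $g_\mu$ takes values in $(0,1)$. On that range, $-\log g_\mu$ and $-\log(1-g_\mu)$ have bounded first derivatives and second derivatives bounded below by a positive constant.

In particular, $\Psi$ is bounded below by a constant $\pi_{\min}>0$. We call these bounds, together with $\bar\mu$ and $\bar h$, the *operating constants*.

*Feedback.* A *sales-only* policy observes $B_t$ once the deadline has passed, and never observes $w_t$. When $w_t$ is also observed, Theorem 1 of Bekci (2026) gives regret $\tilde O(T^{2/3})$ with probability $1-O(1/T)$ under Assumption 1.

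**Assumption 2.**

1. The seller knows the function $C$.
2. Contexts are *offer-reactive*: $x_t$ is a function of earlier prices and deadlines and of a random seed. The seed is independent of the shocks and of the seller's randomization.

Without the first condition, Proposition 1 of Bekci (2026) shows that sales need not identify the best deadline. The condition is automatic for $\mathcal M=\{1\}$, where $C\equiv1$. The second condition covers i.i.d. contexts, arbitrary fixed sequences, and markets that respond to public offers without seeing private purchases.

## 4. Proposed Algorithm

Cross-Audited Elimination (CAE) maintains a set of candidate parameters. Each candidate fits its own demand curve, and offers are chosen from their median prediction. Reserved observations are used to test each candidate against the offset partitions of the others.

Through Appendix EC.1, $\lesssim$ hides only operating constants. The constants $K_\Lambda,K_\tau,K_0,K_1,K_2$ depend only on these and are fixed in the proofs.

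*Delays.* Run a separate copy of the policy on each residue class of rounds modulo $\bar\mu+1$ (Weinberger and Ordentlich 2002). Each copy receives its feedback before it acts again. Its contexts remain offer-reactive, because the other copies' randomness can be included in the seed. We may therefore assume immediate feedback.

*Discretization.* Set
$$\varepsilon=T^{-2/7},\qquad \Lambda=\lceil K_\Lambda(d+d')\log T\rceil,\qquad \tau=K_\tau\Lambda\varepsilon^{-1/2}.$$
A price grid of mesh $\varepsilon$, combined with all deadlines, gives $A\lesssim1/\varepsilon$ offers.

Let $\mathcal N$ be a $1/T$-net of the parameter domain, with $\log|\mathcal N|\lesssim(d+d')\log T$. A candidate $\gamma=(\theta_\gamma,\psi_\gamma)\in\mathcal N$ has response probability $\Psi_\gamma$. Partition the offset axis into cells of length $\varepsilon^{3/2}$, and let $I_\gamma(o)$ be the cell containing $p-x^\top\theta_\gamma$. The candidate $\gamma^*$ nearest the truth satisfies
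$$F(o)/\Psi_{\gamma^*}(o)=D(p-x^\top\theta_{\gamma^*})+O(1/T).\tag{1}$$

*Epochs and layers.* An epoch has a fixed candidate set $\mathcal V$, initially $\mathcal N$, and starts with no data. Layer $j=0,\dots,\lfloor\log_2(1/\varepsilon)\rfloor$ has accuracy $\Delta_j=2^{-j}$ and its own samples. An independent fair coin marks each sample *fit* or *reserve*.

Candidate $\gamma$ *covers* $o$ at layer $j$ if its cell $I_\gamma(o)$ contains at least $\Lambda/\Delta_j^2$ samples of that layer. Its prediction is then
$$\widehat F_\gamma(o)=\Psi_\gamma(o)\,\widehat v\big(I_\gamma(o)\big).$$
Here $\widehat v(I)$ averages $B_t/\Psi_\gamma(o_t)$ over the layer's fit samples in $I$, and is zero if there are none.

*Choosing an offer.* Begin each round with all grid offers active. For $j=0,1,\dots$, do the following.

1. **Cover.** If some active offer is covered by fewer than $3|\mathcal V|/4$ candidates, post it as a layer-$j$ sample and end the round.
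2. **Audit.** Otherwise, with probability $\varepsilon/\Delta_j$, post a uniformly random active offer as a layer-$j$ sample and end the round.
3. **Eliminate.** Otherwise, estimate $F$ at each active offer by the median prediction of the candidates in $\mathcal V$ that cover it. Deactivate offers whose estimated profit is more than $2K_2\Delta_j$ below the best active offer's.

If the round passes every layer, post any active offer.

*Testing candidates.* After each round, run the following test for every $\gamma\in\mathcal V$, layer $j$, witness $\gamma'\in\mathcal N$, and resolution $\Gamma\in\{\Delta_0,\dots,\Delta_j\}$.

Let $\mathcal R$ be the layer's reserve samples that $\gamma$ currently covers. For $t\in\mathcal R$, put $Z_t=B_t-\widehat F_\gamma(o_t)$, using the current fit. Assign $t$ to the bin
$$\beta=\left(\left\lfloor\frac{p_t-x_t^\top\theta_{\gamma'}}{\Gamma}\right\rfloor,\ \left\lfloor\frac{\widehat F_\gamma(o_t)}{\Gamma\,\Psi_{\gamma'}(o_t)}\right\rfloor\right).$$
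Each coordinate takes $O(1/\Gamma)$ values. Among nonempty bins with the same first coordinate, rank the sizes $N_\beta$ in decreasing order. Set $\omega_\beta=1/\mathrm{rank}(\beta)$ if $N_\beta\ge\Lambda$, and $\omega_\beta=0$ otherwise.

Define linear maps on $\mathbb R^{\mathcal R}$ by
$$(Pz)_t=\Psi_\gamma(o_t)\operatorname*{avg}_{s\in\mathcal R:\ I_\gamma(o_s)=I_\gamma(o_t)}\frac{z_s}{\Psi_\gamma(o_s)},\qquad (Rz)_\beta=\frac1{\sqrt{N_\beta}}\sum_{t\in\beta}z_t.$$
Let $L=R(\mathrm{Id}-P)$ and $G=L^\top\mathrm{diag}(\omega)L$. The test *rejects* $\gamma$ if
$$U:=\sum_{s\ne t}G_{st}Z_sZ_t>\tau.$$

Rejections do not affect offers until at least $|\mathcal V|/8$ candidates have been rejected. At that point they are removed and a new epoch begins. If none remain, the policy posts arbitrary offers.

For the analysis, let $\bar v(I)$ average $F(o_t)/\Psi_\gamma(o_t)$ over the reserve samples in $I$. Define the residuals
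$$r_t=F(o_t)-\Psi_\gamma(o_t)\,\bar v\big(I_\gamma(o_t)\big).$$

**Lemma 1.** *Under Assumptions 1 and 2, with probability $1-O(1/T)$, candidate $\gamma^*$ is never rejected. On the same event, every candidate not yet rejected satisfies*
$$\#\{t\in\mathcal R:|r_t|>K_1\Gamma\}\lesssim\tau/\Gamma^2$$
*at every time, layer and resolution.*

Say that $\gamma$ *errs* at layer $j$ in a round if the round reaches that layer's audit step and $\gamma$ covers an active offer with $|\widehat F_\gamma-F|>K_2\Delta_j$.

**Lemma 2.** *Under Assumptions 1 and 2, the following holds with probability $1-O(1/T)$. In every epoch and layer $j$, a candidate not yet rejected has erred in $O(\tau/(\varepsilon^2\Delta_j))$ rounds.*

*Computational complexity.* CAE enumerates $T^{O(d+d')}$ candidates. We use it to establish the statistical rate and do not claim that it is practical.

## 5. Regret Analysis

**Theorem 1.** *Under Assumptions 1 and 2, for $T\ge3$, the sales-only policy CAE satisfies*
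$$\mathbb E[\mathrm{Regret}_T]\lesssim(d+d')^2\,T^{5/7}\log^3T.$$

*Proof sketch.* Charge each round to the first layer where it covers, audits, or uses an inaccurate median. A round charged to layer $j$ costs $O(\Delta_j)$. Audits cost $\tilde O(\varepsilon T)$ in total. Coverage and inaccurate medians cost $\tilde O(\varepsilon^{-5/2})$ per epoch, and there are $O(\Lambda)$ epochs. Appendix EC.1 gives the proof. □

### 5.1. Rate optimality and the value of recorded rejections

**Theorem 2.** *Let $\mathcal P=[0,1]$, $\mathcal M=\{1\}$ and $g_1(z)=1-\exp(-e^z)$. Fix $\eta>0$. For each part below, there are dimensions $d,d'$ depending only on $\eta$ with the following property. For all sufficiently large $T$, there are a known feature map, a known context rule, and a finite family of instances satisfying Assumptions 1 and 2 such that:*

*(a) with offer-reactive contexts, every sales-only policy has expected regret at least $T^{5/7-\eta}$ on some instance;*

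*(b) with i.i.d. contexts, every sales-only policy has expected regret at least $T^{19/27-\eta}$ on some instance.*

*The bounds in Assumption 1 can be chosen independently of $T$ and $\eta$.*

Thus, for fixed and sufficiently generous operating constants, the supremum over $d,d'$ of the minimax exponent under Assumptions 1 and 2 is $5/7$.

*Proof sketch.* Let $K=1/\varepsilon$, and ignore small powers of $K$. We place $K$ bumps with height about $\varepsilon$ and random signs on the demand curve. Each context has a list of $K$ attractive prices, exactly one of which reaches a bump. Which price does so depends on $\theta$. A paraboloid construction prevents the other list prices from reaching any bump, and the timing model cancels the smooth effect of $\theta$.

Until $\theta$ is known, each bump receives about $T/K^2$ observations. Because the signs are random, the information about $\theta$ is of second order, about $K(\varepsilon^2T/K^2)^2$. It stays small until $T$ is about $K^{7/2}$, which yields regret $T/K=T^{5/7}$.

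The seller may also probe off-list prices near one cluster of bumps. In part (a), heavily probed clusters stop appearing. In part (b), we instead reduce the number of bumps to $K^{3/4}$. Appendix EC.2 gives the proof. □

**Remark 1.** With $\mathcal M=\{1\}$, realized profit is $p_tB_t-\bar h$ and every purchase occurs after one period. Theorem 2 therefore also applies to a seller who observes realized profit and the period of each purchase.

## 6. Managerial Implications

*Rejection records can matter for pricing alone.* The instances of Theorem 2 have no deadline to choose and no cost to estimate. Recording rejections still improves worst-case regret by a power of $T$, because it separates willingness to pay from speed of response.

*Similar conversion curves can conceal different valuations.* In these instances, conversion averaged over the bump signs is essentially independent of the valuation coefficients. Those coefficients nevertheless determine the best price. This is a worst-case effect, and we make no claim about how often it arises.

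## 7. Conclusion

The $T^{2/3}$ guarantee for learning prices and deadlines cannot be extended to sales-only feedback. With known holding costs and offer-reactive contexts, the worst-case exponent over fixed dimensions is $5/7$.

Three cases remain open. For i.i.d. contexts, our bounds leave the interval $[19/27,5/7]$. Our construction needs large dimensions and does not determine the rate in small ones. Finally, if contexts can react to individual purchases, our lower bounds apply but our upper bound does not.

## Appendix

## EC.1. Proofs for the Regret Upper Bound

Each concentration statement below fails with probability $O(e^{-\Lambda})$. We use at most $T^{O(1)}|\mathcal N|^2$ of them, so a large $K_\Lambda$ makes the total failure probability $O(1/T)$. The constants in these statements do not depend on $K_\Lambda$.

Apply Azuma's inequality to the successive samples of a cell. Whenever the cell is covered at layer $j$, each mark accounts for at least a quarter of its samples. Moreover, both $\widehat v$ and $\bar v$ are within $O(\Delta_j)$ of the average of $F/\Psi_\gamma$ over all its samples. Hence
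$$|\widehat v(I)-\bar v(I)|\lesssim\Delta_j\quad\text{for every covered cell }I.\tag{EC.1}$$

**Proof of Lemma 1.** Condition on the start of an epoch, and consider the run in which that epoch never ends. It agrees with the actual run throughout the epoch. Its contexts and offers are generated without reading any reserve outcome, by Assumption 2.

Conditional on all its contexts, offers, layers, marks and fit outcomes, the reserve outcomes are therefore independent Bernoulli variables with means $F(o_t)$. Fix one test under this conditioning.

*Concentration.* We have $\|R\|\le1$ and $\|P\|\le1/\pi_{\min}$. Also $\sum\omega_\beta^2\lesssim1/\Gamma$ and $\sum\omega_\beta\lesssim1/\Gamma^2$. Thus $G$ is positive semidefinite, and
$$\|G\|\lesssim1,\qquad\|G\|_F\lesssim\Gamma^{-1/2},\qquad\operatorname{tr}G\lesssim\Gamma^{-2}.$$

Let $z=\mathbb EZ$, whose entries are bounded. Then $(\mathrm{Id}-P)z=r$. Writing $\bar r_\beta$ for the average of $r_t$ in bin $\beta$, we get
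$$\mathbb EU=S-\sum_tG_{tt}z_t^2,\qquad S:=z^\top Gz=\sum_\beta\omega_\beta N_\beta\bar r_\beta^2.$$

Let $G_0$ be $G$ with its diagonal deleted, and let $e=Z-z$. Then $U-\mathbb EU=2z^\top G_0e+e^\top G_0e$. Since $\|G_0z\|\lesssim\sqrt S+\|G\|_F$, Hoeffding's inequality bounds the linear term by $O(\sqrt\Lambda(\sqrt S+\|G\|_F))$.

For independent, bounded, centered coordinates, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives $|e^\top G_0e|\lesssim\sqrt\Lambda\|G_0\|_F+\Lambda\|G_0\|$ with probability at least $1-2e^{-\Lambda}$. Consequently,
$$|U-\mathbb EU|\le S/4+O(\Lambda\Gamma^{-1/2}).\tag{EC.2}$$

*The true candidate passes.* For $\gamma=\gamma^*$, equation (1) gives $|r_t|\lesssim\varepsilon^{3/2}$. Hence $S\le\sum r_t^2\lesssim T\varepsilon^3=\varepsilon^{-1/2}$. Since $\Gamma\ge\varepsilon$, (EC.2) gives $U\le\tau$ for large $K_\tau$.

*A passing candidate has few large residuals.* Take any $\gamma$ and the witness $\gamma'=\gamma^*$. For $\beta=(i,l)$, put $y_\beta=D(i\Gamma)-l\Gamma$. By (1) and (EC.1), there is a constant $K_0\ge1$ such that, for $t\in\beta$,
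$$|r_t/\Psi_{\gamma^*}(o_t)-y_\beta|\le K_0\Gamma,\qquad|z_t-r_t|\lesssim\Gamma.$$

Call $\beta$ *far* if $|y_\beta|\ge2K_0\Gamma$. In a far bin, all residuals have the same sign and magnitude comparable to $|y_\beta|$. In particular, $|z_t|\lesssim|\bar r_\beta|$ there. In every other bin, $|r_t|$ and $|z_t|$ are at most $K_1\Gamma$ for a suitable $K_1$. It suffices to bound the number $n_{\rm far}$ of samples in far bins.

Fix a first coordinate $i$, and list its bins of positive weight in rank order. Their values $y_\beta$ are distinct points of a progression with step $\Gamma$. If $q$ of the first $J$ bins are far, then $J\le q+4K_0+1$, and the squares of those $q$ values sum to $\Omega(q^3\Gamma^2)$. Therefore
$$\sum_{u\le J}\frac{\bar r_{(u)}^2}{u}\gtrsim\frac{q^3\Gamma^2}{q+4K_0+1}\gtrsim q\Gamma^2.$$

Multiply by $N_{(J)}-N_{(J+1)}\ge0$, taking the size after the last listed bin to be zero. Sum over $J$ and $i$. Bins of zero weight contain $O(\Lambda/\Gamma^2)$ samples in total, so
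$$\Gamma^2n_{\rm far}\lesssim S+\Lambda.\tag{EC.3}$$

It remains to control the deleted diagonal. A covered cell has at least $\Lambda/(4\Gamma^2)$ reserve samples, so each column of $P$ has squared norm $O(\Gamma^2/\Lambda)$. For $t\in\beta$, this gives $G_{tt}\lesssim\omega_\beta/N_\beta+\Gamma^2/\Lambda$. Separating far bins from the others yields
$$\sum_tG_{tt}z_t^2\lesssim\Gamma^2\operatorname{tr}G+\sum_{\beta\ \rm far}\omega_\beta\bar r_\beta^2+\frac{\Gamma^2n_{\rm far}}\Lambda\lesssim1+\frac S\Lambda.$$
The last step uses (EC.3) and the fact that positive weights require $N_\beta\ge\Lambda$.

For large $K_\Lambda$, (EC.2) now gives $U\ge S/2-O(\Lambda\Gamma^{-1/2})$. Thus $U\le\tau$ implies $S\lesssim\tau$, and (EC.3) proves the lemma. □

**Proof of Lemma 2.** Fix a layer with accuracy $\Delta$ and a time at which $\gamma$ has not been rejected. Evaluate $\mathcal R$, $\bar v$ and $r_t$ at that time. Let $H_I$ be the sum of those $|r_t|$ in cell $I$ that exceed $K_1\Delta$. Residuals are bounded, so summing Lemma 1 over dyadic resolutions gives $\sum_IH_I\lesssim\tau/\Delta$.

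Consider a reserve sample $t$ in $I$ that was already covered when drawn. Suppose it followed $n\ge1$ earlier reserve samples in $I$. Their average of $F/\Psi_\gamma$ is within $O(\Delta+H_I/n)$ of $\bar v(I)$. By (EC.1), so is the fit used at time $t$.

For a suitable $K_2$, the prediction made at time $t$ therefore has error at most $K_2\Delta$, unless $n<H_I/\Delta$ or $|r_t|>K_1\Delta$. There are $O(\tau/\Delta^2)$ such exceptions.

Whenever $\gamma$ errs, the audit draws a covered, mispredicted reserve sample with conditional probability at least $\varepsilon/(2A\Delta)$. For adapted indicators $X_t$ with conditional means $\pi_t$, the process $\exp\big(\sum(\pi_t/2-X_t)\big)$ is a supermartingale. With probability at least $1-e^{-\Lambda}$, we thus have $\sum\pi_t\le2\sum X_t+2\Lambda$ at all times. The number of errors is at most
$$\frac{2A\Delta}{\varepsilon}\cdot O\!\left(\frac\tau{\Delta^2}+\Lambda\right)\lesssim\frac\tau{\varepsilon^2\Delta}.\qquad\square$$

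**Proof of Theorem 1.** The failure events of the lemmas contribute $O(1)$ to expected regret. Outside them, $\gamma^*$ survives, so there are $O(1+\log|\mathcal N|)=O(\Lambda)$ epochs. Profit is Lipschitz in price, so the grid loses $O(\varepsilon)$ per round.

Suppose that, in some round, all medians at each layer $i<j$ have error at most $K_2\Delta_i$. The best grid offer is then active at layer $j$, and every active offer has regret $O(\Delta_j)$. Charge the round to the first layer where it covers, audits, or uses a less accurate median. Uncharged rounds cost $O(\varepsilon)$ each.

*Coverage.* Cap every cell count at $\Lambda/\Delta_j^2$, and sum the counts over cells and candidates. A coverage round raises this sum by at least $|\mathcal V|/4$. Hence there are $O(\Lambda\varepsilon^{-3/2}/\Delta_j^2)$ such rounds per epoch, costing $O(\Lambda\varepsilon^{-5/2})$.

*Audits.* Their expected number at layer $j$ is at most $T\varepsilon/\Delta_j$ over the whole horizon. They cost $O(\varepsilon T)$.

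*Inaccurate medians.* An inaccurate median requires at least $3|\mathcal V|/8$ candidates to err. Fewer than $|\mathcal V|/8$ are rejected before the epoch's last round. Apply Lemma 2 to the others at that time. There are $O(\tau/(\varepsilon^2\Delta_j))$ such rounds per epoch, costing $O(\Lambda\varepsilon^{-5/2})$.

Summing over layers and epochs gives $O\big((\Lambda^2\varepsilon^{-5/2}+\varepsilon T)\log T\big)$, which is the stated bound. □

## EC.2. Proofs for Rate Optimality

Notation in this section is independent of the algorithm, and $[n]=\{1,\dots,n\}$. Fix a large multiple $k$ of four. Implicit constants may depend on $k$ unless called absolute.

Use $(k_0,\lambda)=(0,3)$ for part (a), and $(k_0,\lambda)=(k/4,11/4)$ for part (b). Set
$$\rho=\lceil3k^{3/2}\rceil,\qquad\kappa=(2+\lambda/2)k^3-k\rho-k^2,\qquad\nu=\lceil T^{1/\kappa}\rceil,$$
$$m=\nu^k,\qquad Q=m^k,\qquad V=2k^2\nu m,\qquad b=8(2V)^{k+2},\qquad\varepsilon=\frac1{\nu b^k}.$$
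Take $k$ large enough that $\rho\le k^2$ and $\kappa>2k^3$. Since $\varepsilon\le\nu^{-k^3}$ and $T\le\nu^\kappa$,
$$\varepsilon^4\big(T+m^\rho T^2Q^{2-\lambda k}\big)\le\nu^{\kappa-4k^3}+\nu^{-k\rho}\le2/\nu.\tag{EC.4}$$

### EC.2.1. Price lists and hidden shifts

A *label* is a sequence $a=(a_1,\dots,a_k)$ of blocks in $\mathbb Z^k$. We require $a_i=0$ for $i\le k_0$ and $a_i\in[m]^k$ otherwise. There are $Q^{k-k_0}$ labels. Split vectors $v\in[V]^{k^2}$ into $k$ blocks in the same way.

For $y\in\mathbb Z^k$ and $y_0\in\mathbb Z$, let $e(y,y_0)=\sum_{l=1}^ky_l(2V)^{l-1}+y_0(2V)^k$. Define
$$z_a=\sum_{i=1}^kb^{i-1}e(a_i,\|a_i\|^2),\qquad u_a(v)=\sum_{i=1}^kb^{i-1}e(v_i,2a_i^\top v_i).$$
These encode points of a paraboloid and tangent vectors at those points. The map $u_a$ is linear with nonnegative coefficients.

**Lemma EC.1.** *We have $z_a,u_a(v)\in[0,b^k/2]$. If $0\le i\le k$ and*
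$$|z_a+u_a(v')-u_a(v)-z_{a'}|<b^i/2,$$
*then $a_j=a'_j$ and $v_j=v'_j$ for all $j>i$. In particular, $a\mapsto z_a$ and $v\mapsto u_a(v)$ are injective.*

*Proof.* Put $\delta=v'-v$. The expression inside the absolute value is $\sum_jb^{j-1}e_j$, where
$$e_j=e\big(a_j+\delta_j-a'_j,\ \|a_j\|^2+2a_j^\top\delta_j-\|a'_j\|^2\big).$$
The first $k$ digits have magnitude below $2V$. The last has magnitude at most $3kmV\le(2V)^2$. Thus $|e_j|\le b/4$, and $e_j=0$ only if all its digits vanish. The same estimate gives the stated ranges of $z_a$ and $u_a(v)$.

If $j$ is the largest index with $e_j\ne0$, the sum has magnitude at least $b^{j-1}/2$. Hence $e_j=0$ for $j>i$. For those $j$, we have $a'_j=a_j+\delta_j$, and the last digit equals $-\|\delta_j\|^2$. Therefore $\delta_j=0$. □

Let $\alpha,\alpha'$ be independent and uniform on $[m]^{k^2}$. For a $k^2\times k^2$ matrix $M$ with entries in $[\nu]$, put $v(M)=\alpha+M\alpha'\in[V]^{k^2}$. Conditioning on $\alpha'$ shows that each value of $v(M)$ has probability at most $Q^{-k}$.

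**Lemma EC.2.** *Let $M_1,\dots,M_T$ be independent uniform matrices of this kind. With probability $1-o(1)$, for all $t\ne t'$ and all $v,v'$,*
$$\mathbb P_{\alpha,\alpha'}\big(v(M_t)=v,\ v(M_{t'})=v'\big)\le m^\rho Q^{-2k}.$$

*Proof.* The entries of $M_t-M_{t'}$ are independent, and each takes any given value with probability at most $1/\nu$. If the corank is at least $\rho$, some $\rho$ rows lie in the span of the remaining rows. This has probability at most $2^{k^2}\nu^{-\rho^2}$. Since $\rho^2>2\kappa$, all pairs have corank below $\rho$ with probability $1-o(1)$.

In that case, $(M_t-M_{t'})\alpha'=v-v'$ has probability at most $m^{\rho-k^2}$. Given $\alpha'$, the required value of $\alpha$ has probability at most $m^{-k^2}$. □

### EC.2.2. The instances

*Contexts.* Put $\vartheta=(\alpha,\alpha')/(2km)$, so that $\|\vartheta\|\le1$. For a pair $(a,M)$, let $\tilde x$ be the coefficient vector of the linear form
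$$\sigma:=\tilde x^\top\vartheta=\varepsilon u_a(\alpha+M\alpha')\in[0,1/\nu].$$
Its entries are nonnegative. Setting all entries of $\alpha$ and $\alpha'$ to $m$ gives $\|\tilde x\|_1\le2k/\nu$.

The context is $x=(1,\tilde x,\varepsilon z_a)$, whose last coordinate identifies $a$. Its *price list* is
$$\mathcal L_a=\big\{\tfrac12+\varepsilon(z_a+u_a(v)):v\in[V]^{k^2}\big\}\subset[\tfrac12,\tfrac12+\tfrac1\nu].$$
Define $q(x,p)=\tfrac12\big(1-\operatorname{dist}(p,\mathcal L_a)\big)$, which lies in $[1/5,1/2]$ for large $T$.

*Demand.* Fix a smooth nonincreasing function $D_*$, independent of $k$ and $T$, with these properties:

- It equals $1$ on $(-\infty,1/8]$ and $1/(4y)$ on $[3/8,5/8]$.
- It equals $\exp(-1/(7/8-y))$ just below $7/8$, and zero from $7/8$ onward.
- It satisfies $yD_*(y)\le1/4$ everywhere.

For signs $s_a\in\{-1,1\}$, define
$$f_s(y)=\sum_as_a\big(\varepsilon/4-|y-\tfrac12-\varepsilon z_a|\big)_+,\qquad D_s=D_*\,(1+f_s).$$
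The bumps are disjoint and lie in $(3/8,5/8)$. On them, $D_s'=(yf_s'-1-f_s)/(4y^2)<0$ almost everywhere. Hence $D_s$ is a survival function with an absolute Lipschitz constant.

Let $Y$ have this survival function, and set $\theta=(\mathbb EY,\vartheta,0)$ and $\xi=Y-\mathbb EY$. The shock has mean zero, and the valuation is $\sigma+Y\in[0,1]$.

The next lemma supplies the timing model that hides $\sigma$.

**Lemma EC.3.** *For large $T$, there are a feature map $h$, independent of $(\vartheta,s)$, and parameters $\psi(\vartheta)$ such that, uniformly over contexts and prices,*
$$F(x,p,1)=q(x,p)D_*(p)\big(1+f_s(p-\sigma)\big)+O(T^{-2}).\tag{EC.5}$$
*Their dimension depends only on $k$. Assumption 1 holds with absolute constants.*

*Proof.* Let $p_T=7/8-1/(3\log T)$. For $q\in[1/5,1/2]$, $p\in[0,p_T]$ and $\sigma\in[0,1/\nu]$, put
$$\Phi(q,p,\sigma)=g_1^{-1}\big(qD_*(p)/D_*(p-\sigma)\big).$$
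On $(-\infty,p_T]$, each fixed derivative of $\log D_*$ is bounded by a power of $\log T$. Thus the argument of $g_1^{-1}$ lies in $[1/6,1/2]$. Each fixed partial derivative of $\Phi$ is therefore also bounded by a power of $\log T$.

Let $J=\lceil2\kappa\rceil$ and $\bar p=\min(p,p_T)$. With $q=q(x,p)$, define
$$h=\left(g_1^{-1}(q),\ \Big[\tfrac{2^j}{j!}\,\partial_\sigma^j\Phi(q,\bar p,0)\,\tilde x^{\otimes j}\Big]_{j=1}^J\right),\qquad\psi=\Big(1,\ \big[2^{-j}\vartheta^{\otimes j}\big]_{j=1}^J\Big).$$
Then $h^\top\psi$ is the degree-$J$ Taylor polynomial of $\Phi(q,\bar p,\cdot)$, evaluated at $\sigma$. Its error is at most $\nu^{-J-1}\operatorname{polylog}T\le T^{-2}$. This proves (EC.5) for $p\le p_T$. For $p>p_T$, both $F$ and the main term are at most $D_*(p_T-1/\nu)\le T^{-2}$.

We have $\|x\|,\|\theta\|,\|\psi\|\le2$. The first coordinate of $h$ has absolute bounds on its size and on its Lipschitz constant in $p$. For the remaining coordinates together, both quantities are at most $\operatorname{polylog}(T)/\nu=o(1)$.

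The exponential link meets the derivative and curvature conditions on every bounded index range (Bekci 2026, Appendix EC.3). Finally, draw the delay independently of the valuation, as the ceiling of an exponential variable with rate $e^{h^\top\psi}$. Then $c_1\equiv1$. □

Call (EC.5) without its error term the *ideal model*. The two models can be coupled to produce the same history with probability $1-O(1/T)$. Their expected regrets thus differ by $O(1)$, and we work in the ideal model from now on.

### EC.2.3. Context rules and repeated hits

Round $t$ has context $(a_t,M_t)$, where the $M_t$ are independent and uniform. Let $\delta_t=\operatorname{dist}(p_t,\mathcal L_{a_t})$. The round's *level* is the least $i\in\{0,\dots,k-1\}$ with $\delta_t<\varepsilon b^i/4$, or $k$ if there is none.

An *$i$-class* consists of all labels with given blocks $a_{i+1},\dots,a_k$. It has $J_i=Q^{(i-k_0)_+}$ members. Labels are chosen as follows.

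- **Part (a).** Let $n_*=\lceil5(k+1)TQ^{1-k}\rceil$. Retire an $i$-class once $n_*$ rounds of level $i$ have had labels in it. Choose the first label that belongs to no retired class, or a fixed label if none remains. This rule is offer-reactive.
- **Part (b).** Choose labels independently and uniformly. By a Chernoff bound, with probability $1-o(1)$ every label occurs at most $2TQ^{-3k/4}$ times.

Neither rule uses $(\vartheta,s)$. Condition on the policy's random seed and on matrices satisfying Lemma EC.2. In part (b), also condition on labels satisfying the frequency bound.

*Cut off* the history just before the outcome of the first round at which $\sum_t\delta_t$ exceeds $\varepsilon T$. All counts below refer to the earlier rounds. Since $b\ge Q$, the number $T_i$ of rounds of level $i$ satisfies
$$T_i\le4TQ^{1-i}.\tag{EC.6}$$
In part (a), at most $\sum_iQ^iT_i/n_*<Q^k$ labels have then been retired. An unretired label is therefore always available before the cutoff.

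Round $t$ *hits* $a$ if $|p_t-\sigma_t-\tfrac12-\varepsilon z_a|<\varepsilon/4$. Let $N_a$ count these hits. Let $\mathbb P_0$ be the law in which $\vartheta$ has its uniform prior and outcomes are generated with $f_s$ replaced by zero. Under $\mathbb P_0$, the history is independent of $\vartheta$.

**Lemma EC.4.** *We have $\mathbb E_0\sum_aN_a=o(T)$ and $\varepsilon^4\,\mathbb E_0\sum_aN_a^2\lesssim1/\nu$.*

*Proof.* Fix the history and average over $\vartheta$. Suppose a round of level $i<k$ hits $a$, and let $v'$ index its nearest list price. Then
$$|z_{a_t}+u_{a_t}(v')-u_{a_t}(v(M_t))-z_a|<b^i/4+1/4\le b^i/2.$$
By Lemma EC.1, $a$ lies in the $i$-class of $a_t$. This is trivially true for $i=k$.

Hitting a specified $a$ also determines the integer $u_{a_t}(v(M_t))$, and hence determines $v(M_t)$. By (EC.6), the expected number of hits is at most
$$\sum_iT_iJ_iQ^{-k}\lesssim TQ^{1-k}=o(T).$$

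Let $N_{a,i}$ count hits of $a$ by rounds of level $i$. Let $n_i$ be the largest number of level-$i$ rounds with labels in one $i$-class. Two such rounds can hit the same bump only if their labels share an $i$-class. Lemma EC.2 gives
$$\mathbb E_\vartheta\sum_aN_{a,i}^2\le T+m^\rho Q^{-2k}J_iT_in_i.$$

In part (a), $J_iT_i\le4TQ$ and $n_i\le n_*$. Thus $J_iT_in_i\lesssim T^2Q^{2-k}$.

In part (b), $n_i\le\min(T_i,\,2TJ_iQ^{-3k/4})$. For $i\le k/4$, we have $J_i=1$, so $J_iT_in_i\le2T^2Q^{-3k/4}$. For $i>k/4$, (EC.6) gives $J_iT_i\le4TQ^{1-k/4}$, and
$$n_i\le\big(2TJ_iT_iQ^{-3k/4}\big)^{1/2}\lesssim TQ^{(1-k)/2}.$$
In either case, $J_iT_in_i\lesssim T^2Q^{2-3k/4}$.

Finally, use $N_a^2\le(k+1)\sum_iN_{a,i}^2$ and (EC.4). □

### EC.2.4. Proof of Theorem 2

Give the signs independent uniform priors, independent of $\vartheta$. Let $\mathbb P_1$ be the joint law of $\vartheta$ and the cut-off history in the ideal model, with the signs integrated out.

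*Information.* Write $\bar q_t=q(x_t,p_t)D_*(p_t)$. A round without a hit has sale probability $\bar q_t$. A round hitting $a$ has sale probability $\bar q_t+s_a\chi_t$, where $0\le\chi_t\le\varepsilon$ and $\bar q_t$ is bounded away from zero and one. For such a round, put
$$\zeta_t=\frac{\chi_t(B_t-\bar q_t)}{\bar q_t(1-\bar q_t)}.$$
Its likelihood ratio relative to $\mathbb P_0$ is $1+s_a\zeta_t$. Given $\vartheta$, the likelihood factors over labels. The posterior mean of $s_a$ before outcome $t$ is therefore
$$\hat s_{a,t}=\tanh\Big(\sum_{t'<t:\ t'\text{ hits }a}\operatorname{artanh}\zeta_{t'}\Big).$$

Under $\mathbb P_0$, the $\zeta_t$ are martingale differences of size $O(\varepsilon)$. Also $\operatorname{artanh}\zeta_t=\zeta_t+O(\varepsilon^3)$, and $n\varepsilon^3\le\varepsilon\sqrt n$ for $n\le T\le\varepsilon^{-4}$. Apply Azuma's inequality with a union bound over labels and hit counts. With probability at least $1-T^{-2}$,
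$$\hat s_{a,t}^2\lesssim\varepsilon^2N_a\log T\quad\text{for all }a\text{ and all }t\text{ before the cutoff}.\tag{EC.7}$$

The chain rule for relative entropy and Lemma EC.4 give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\lesssim\varepsilon^2\,\mathbb E_0\sum_a\sum_{t\text{ hits }a}\hat s_{a,t}^2\lesssim\varepsilon^4\log T\;\mathbb E_0\sum_aN_a^2+\frac1T=o(1).$$

Let $\mathcal E$ be the event that one of the following occurs:

- The history is cut off.
- There is no cutoff, there are at most $T/8$ hits, and every $\hat s_{a,t}\ge-1/2$.

By Lemma EC.4 and Markov's inequality, with $\mathbb P_0$-probability $1-o(1)$ there are at most $T/8$ hits and $\max_a\varepsilon^2N_a\le\nu^{-1/4}$. Together with (EC.7), this gives $\mathbb P_0(\mathcal E)=1-o(1)$. Pinsker's inequality then gives $\mathbb P_1(\mathcal E)=1-o(1)$.

*Regret.* Holding costs are constant and cancel from regret. The list price indexed by $v(M_t)$ earns $(1+s_{a_t}\varepsilon/4)/8$. Every other list price earns $1/8$, by Lemma EC.1 with $i=0$. The posted price earns at most
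$$\tfrac18\big(1-\delta_t+\tfrac\varepsilon4\mathbf 1\{t\text{ hits}\}\big).$$

Given $\vartheta$ and the history before outcome $t$, the conditional expected regret of round $t$ is thus nonnegative and at least
$$\frac{\delta_t}8+\frac\varepsilon{32}\left(\frac{1+\hat s_{a_t,t}}2-\mathbf 1\{t\text{ hits}\}\right).$$
This holds for all $T$ rounds of the original run. If a cutoff occurs, these bounds sum to at least $\varepsilon T/8-\varepsilon T/32$. On the rest of $\mathcal E$, they sum to at least $\varepsilon T/256$.

Removing the conditioning and returning to the actual model, the prior-averaged regret is at least $(1-o(1))\varepsilon T/256-O(1)$. Some instance attains this value. Finally,
$$\varepsilon T\gtrsim T^{\,1-(k(k+1)(k+2)+1)/\kappa}.$$
As $k\to\infty$, the exponent tends to $1-2/(4+\lambda)$. This equals $5/7$ in part (a) and $19/27$ in part (b). Choosing $k$ according to $\eta$ completes the proof. □

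## References

Auer P (2002) Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

Behrend FA (1946) On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32.

Bekci RY (2026) Learning prices and purchase deadlines. Manuscript, cited by its running title.

Chapelle O (2014) Modeling delayed feedback in display advertising. *KDD*.

Dey D, Bhore S, Ghosh A (2026) Optimal regret for single index bandits. arXiv:2605.09454.

Foster DJ, Krishnamurthy A, Luo H (2019) Model selection for contextual bandits. *NeurIPS*.

Gong X, Zhang Z, Miao Z, Zhang J (2026) Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

Kleinberg R, Leighton T (2003) The value of knowing a demand curve. *FOCS*.

Littlestone N (1988) Learning quickly when irrelevant attributes abound. *Machine Learning* 2.

Paninski L (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.

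Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Talluri K, van Ryzin G (2004) Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50.

Tirinzoni A, Pirotta M, Lazaric A (2023) On the complexity of representation learning in contextual linear bandits. *AISTATS*.

Tullii M, Gaucher S, Merlis N, Perchet V (2024) Improved algorithms for contextual dynamic pricing. *NeurIPS*.

Vernade C, Cappé O, Perchet V (2017) Stochastic bandit models for delayed conversions. *UAI*.

Weinberger MJ, Ordentlich E (2002) On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory* 48.

Xu J, Wang YX (2022) Towards agnostic feature-based dynamic pricing. *AISTATS*.

Xu J, Wang YX (2026) Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
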